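# Order-Optimal Bandwidth at Every Time Scale for Sliding-Window Cosine Similarity with Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outlier detection in sensor networks relies on estimating the cosine similarity between the last $\omega$ readings of two motes, where each reading has $\xi$ attributes. The windowed hashing scheme of Giatrakos, Deligiannakis, Garofalakis and Kotidis sends $O(\epsilon^{-2}\log(2/\delta))$ bits and one real number per slide. It guarantees error $O(\epsilon)$ with probability $(1-\delta)^\omega$.

We determine, up to a constant factor and for small $\epsilon$, the bandwidth that this task requires. We assume synchronous slides, free silence, shared randomness and streams fixed in advance. Every nonzero window has squared norm in $[1,R]$, where $R\ge2$, and $R=\infty$ stands for no restriction at all. Let

$$F(T)=\xi T\log_2\Big(1+\frac1{\epsilon^2}\min\Big\{1,\frac{m_T\ln(1/\delta)}{\xi T}\Big\}\Big),\qquad m_T=\min\{T,\lceil T/\omega\rceil\log_2R\}.$$

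We give a one-way protocol with error $\epsilon$ and failure probability $\delta\le1/3$ at any given slide. A mote never sends more than $O(F(T))$ bits in $T$ consecutive slides, for all $T$ at once. For $\omega\ge3$ and $\epsilon$ below an absolute constant, we prove a matching worst-case lower bound for every $T$, even for expected cost and two-way communication. In particular, $O(\epsilon^{-2}\log(1/\delta)\log R)$ bits suffice for $\omega$ consecutive slides together. On arbitrary real streams, $O(\xi\log(2/\epsilon))$ bits per slide suffice deterministically.

**Keywords:** Sensor Network, Sliding Window, Cosine Similarity, Locality Sensitive Hashing, Communication Complexity

## 1. Introduction

A sensor node (mote) is commonly declared an outlier when its recent readings resemble those of too few other motes. The comparison is made at a clusterhead, and radio traffic limits the lifetime of the network. This raises a quantitative question: how many bits must a mote send so that its similarity to another mote can be estimated after every slide of the window? The long-run average determines energy use. The largest single message determines the length of a transmission slot. We treat both by counting the bits sent in any $T$ consecutive slides.

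**Prior Work.** TACO [2] compresses disjoint windows into random hyperplane bitmaps. Giatrakos et al. [1] extended it to sliding windows by sending a bitmap and a norm for each new column of readings. Their main guarantee [1, Theorem 4] holds with probability $(1-\delta)^\omega$. An overall failure probability $\delta$ therefore costs $O(\epsilon^{-2}\log(\omega/\delta))$ bits and one real number per slide.

Removing $\omega$ from this probability is easy, because the mote can hash its whole window afresh at every slide. One can also apply an optimal static code, such as that of Alon and Klartag [5], to each window or column. These options pay for a full codeword at every slide, although consecutive windows share all but one column. The per-column options must also convey norms, which may have unbounded range.

**Our Contributions.** In the model of Section 2, with $F$ as in the abstract, we prove the following.

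- One protocol achieves error $\epsilon$ with probability $1-\delta$ at any given slide, and sends $O(F(T))$ bits in every $T$ consecutive slides. The bound holds for all $T$ and all outcomes of the coins, and it includes all information about norms (Theorem 3).
- For $\omega\ge3$ and $\epsilon\le2^{-26}$, every protocol needs $\Omega(F(T))$ bits on some pair of streams. This holds in expectation, and even if the clusterhead may reply and the motes may overhear each other (Theorem 5).
- The upper bound gives window-independent guarantees for similarity tests, and both bounds carry over to the unidimensional mode of [1] (Corollaries 1 and 2).

| Method | Bits in one slide | Bits in $\omega$ slides |
|---|---|---|
| Windowed hashing [1] | $O(\epsilon^{-2}\log(\omega/\delta))$ and a norm | $\omega$ times as many |
| Fresh bitmap of the window | $O(\epsilon^{-2}\log(1/\delta))$ | $\omega$ times as many |
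| $\epsilon$-net point per column | $O(\xi\log(2/\epsilon))$ and a norm | $\omega$ times as many |
| Theorem 3 | $O(F(1))$ | $O(F(\omega))$ |

Table 1: Bandwidth for error $\epsilon$ and failure probability $\delta$. Here $F(1)=O(\min\{\epsilon^{-2}\log(1/\delta),\ \xi\log(2/\epsilon)\})$ and $F(\omega)=O(\min\{\omega F(1),\ \epsilon^{-2}\log(1/\delta)\log R\})$.

**Roadmap.** Section 2 defines the model and Section 3 recalls the scheme of [1]. Section 4 builds the protocol in three steps and then proves the lower bound. Section 5 discusses related work and Section 6 concludes.

## 2. Preliminaries

### 2.1. Network and Data Organization

A mote obtains a column $c_t\in\mathbb R^\xi$ at each slide $t=1,2,\dots$. For $t\ge\omega$ its window is $U_t=[c_{t-\omega+1},\dots,c_t]$, with *energy* $E_t=\|U_t\|_F^2$. When two motes are compared, the quantities of the second carry a prime.

For $2\le R<\infty$, a stream has *range $R$* if every nonzero window has $1\le E_t\le R$. Every stream has range $\infty$. Streams do not depend on the coins of the protocol.

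In a *one-way protocol*, a mote sends the clusterhead one binary string at each slide. The string depends on the mote's columns so far, on shared randomness and on private coins. It may be empty, and then costs nothing. Links are lossless, and the clusterhead knows the slide at which each string was sent.

In a *two-way protocol*, each slide consists of rounds. In a round, the two motes and the clusterhead each broadcast a string, which may also depend on all earlier broadcasts. The slide ends with the first round in which all three strings are empty. All bits are counted.

Local computation is exact and free, and all maps are measurable.

### 2.2. Similarity Measure and Outlier Definition

The similarity of two nonzero windows, called $R_{IN}$ in [1], is

$$\cos_t=\frac{\sum_{u=t-\omega+1}^{t}c_u\cdot c'_u}{\sqrt{E_tE'_t}}.$$

Two motes are similar at threshold $\Phi$ if $\cos_t>\Phi$. A mote is an outlier if fewer than $minSup$ others are similar to it.

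A protocol is *$(\epsilon,\delta)$-accurate for range $R$* if the clusterhead's estimate at slide $t$ satisfies $\Pr[|\widehat{\cos}_t-\cos_t|>\epsilon]\le\delta$. This is required for all pairs of streams of range $R$ and each $t\ge\omega$ at which both windows are nonzero.

### 2.3. The Bandwidth Function

Throughout, $0<\epsilon\le1$, $0\le\delta\le1/3$ and $L=\ln(1/\delta)$, with $L=\infty$ if $\delta=0$. We write $\log$ for $\log_2$. All implied constants are absolute. Put

$$\Psi(T,m)=\xi T\log\Big(1+\frac{\min\{\xi T,\,mL\}}{\epsilon^2\,\xi T}\Big),\qquad F(T)=\Psi(T,m_T),$$

where $m_T=\min\{T,\lceil T/\omega\rceil\log R\}$. The function $\Psi$ is nondecreasing in each argument, and $\Psi(aT,am)=a\Psi(T,m)$ for $a>0$.

We use Hoeffding's lemma: if $X$ lies in an interval of length $a$, then $\mathbb Ee^{z(X-\mathbb EX)}\le e^{z^2a^2/8}$.

## 3. Basic Windowed LSH Framework

Locality sensitive hashing (LSH) for angles rests on the following fact.

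**Theorem 1** ([3, 4]). *Let $v,v'$ be nonzero vectors at angle $\theta$, and let $\gamma$ be a standard Gaussian vector. Then $\mathbb E[\operatorname{sgn}(\gamma\cdot v)\operatorname{sgn}(\gamma\cdot v')]=1-2\theta/\pi$.*

In the sliding-window multidimensional mode (SWO-MuO) of [1], a mote sends a bitmap of such signs for each column, together with the column's norm. The clusterhead estimates the angle between each pair of columns and adds up the resulting inner products.

**Theorem 2** ([1, Theorem 4]). *With $O(\epsilon^{-2}\log(2/\delta))$ signs per column, this estimate is within $2\sin(\pi\epsilon/2)$ of $\cos_t$ with probability at least $(1-\delta)^\omega$.*

The accompanying bound for similarity tests [1, Theorem 5] is nontrivial only if $|\cos_t-\Phi|>2\omega\sin(\pi\epsilon/2)$.

## 4. An Order-Optimal Solution and Its Quality Guarantees

Our protocol spends bits on a column according to its share of the energy. Section 4.1 gives a code for one column that works even when the two motes assign it very different shares. Section 4.2 handles a growing window, and Section 4.3 a sliding one.

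Let $\eta=2^{-J}$ be the largest power of two not exceeding $\epsilon/2048$, and let $k=L/\eta^2$. We assume $\delta>0$ until the end of the proof of Theorem 3.

Messages consist of *records*. A record is a list of $O(\xi)$ integers, the first of which is a bounded tag giving its type and origin. An integer $i$ is written in a self-delimiting code of $O(\log(2+|i|))$ bits. Its *weight* is $1+|i|$, and the weight of a record is the sum of the weights of its integers. We bound weights first and convert them to bits at the end.

### 4.1. Encoding a Single Column

#### 4.1.1. Processing at the Sensor Level

Let $\kappa=\sinh(\pi/2)<2.31$. The shared randomness consists of the following independent objects:

- a uniform $\zeta\in(0,1]$;
- for each $\ell\le\xi$, an odd integer $N_\ell$, with $\Pr[N_\ell=i]=(\pi/2)^i/(\kappa\, i!)$ for odd $i\ge1$;
- standard Gaussian vectors $\gamma_{\ell,1},\gamma_{\ell,2},\ldots\in\mathbb R^\xi$.

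Define

$$\sigma_\ell=(-1)^{(N_\ell-1)/2},\qquad b_\ell(v)=\prod_{i\le N_\ell}\operatorname{sgn}(\gamma_{\ell,i}\cdot v).$$

By Theorem 1 and the sine series, vectors at angle $\theta$ satisfy

$$\kappa\,\mathbb E[\sigma_\ell b_\ell(v)b_\ell(v')]=\sin\Big(\frac\pi2\Big(1-\frac{2\theta}\pi\Big)\Big)=\cos\theta. \tag{1}$$

This is the expansion behind Grothendieck's inequality [6], sampled at a random degree as in [7].

The zero vector produces no record. For $v\ne0$ put $r=\|v\|$. Using private coins, round $r$ to a neighbouring point $s$ of the grid $\{\dots,\frac14,\frac12,1,2,3,\dots\}$, so that $\mathbb Es=r$. Then $s\le2r$, and $s$ ranges over an interval of length at most $1$. Let

$$I(s)=(\eta^2s^2/4,\ s^2]\ \text{ if } s<1,\qquad I(s)=(0,1]\ \text{ if } s\ge1.$$

The mote is silent unless $\zeta\in I(s)$. In that case it sends one of two records.

- If $s<1$, it sends a *short record* containing $b_1(v)$ and the index $j=1+\lfloor\log_4(s^2/\zeta)\rfloor\in\{1,\dots,J+1\}$. Since $s^2$ is a power of $4$, the pair $(j,\zeta)$ determines $s$.
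- If $s\ge1$, it sends a *long record* containing $s$ and the signs $b_\ell(v)$ for $\ell\le\min\{\xi,s^2\}$. If $s^2\ge\xi$, it adds a vector $q\in\mathbb Z^\xi$. This vector is obtained by rounding the coordinates of $sv/r$ to neighbouring integers, independently, without bias and with private coins.

When $q$ is sent, $\|q\|\le s+\sqrt\xi\le2s$, so $\|q\|_1\le2s^2$. Hence a short record has weight $O(j)$ and a long record has weight $O(s^2)$.

#### 4.1.2. Intracluster Processing

The clusterhead estimates $v\cdot v'$ by a number $Z$. If either mote is silent, $Z=0$. Otherwise, order the motes so that $s\le s'$. If $s<\eta s'$, again $Z=0$. In the remaining cases,

$$Z=\begin{cases}
\kappa\,ss'\,\sigma_1b_1(v)b_1(v')\,/\,|I(s)\cap I(s')| & \text{if } s<1,\\[2pt]
\kappa\,(s'/s)\sum_{\ell\le s^2}\sigma_\ell b_\ell(v)b_\ell(v') & \text{if } 1\le s^2<\xi,\\[2pt]
q\cdot q' & \text{if } s^2\ge\xi.
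\end{cases}\tag{2}$$

#### 4.1.3. Analysis

**Lemma 1.** *For all $v,v'\in\mathbb R^\xi$ and $|z|\le\eta/4$,*

$$\mathbb Ee^{z(Z-v\cdot v')}\le\exp\big(9\eta|z|(\|v\|^2+\|v'\|^2)\big).$$

PROOF. We may assume that $v,v'\ne0$. Condition on $s$ and $s'$, say with $s\le s'$, and put $\mu=ss'\cos\theta$. We claim that

$$\mathbb E[e^{z(Z-\mu)}\mid s,s']\le\exp(2\eta|z|s'^2). \tag{3}$$

If $s<\eta s'$, then $|Z-\mu|\le\eta s'^2$, and (3) holds. Otherwise $Z$ has conditional mean $\mu$, by (1) or by the unbiased rounding. Since $8z^2\le2\eta|z|$, it suffices to bound the left side of (3) by $\exp(8z^2s'^2)$.

*Case $s<1$.* As $\eta s'\le s$, we have $|I(s)\cap I(s')|\ge3s^2/4$. Hence $|Z|\le\frac43\kappa s'/s\le4/\eta$ and $\mathbb EZ^2\le\frac43\kappa^2s'^2\le8s'^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{zZ}\le\exp(z\mu+8z^2s'^2)$.

*Case $1\le s^2<\xi$.* Here $Z$ is a sum of $s^2$ independent terms of absolute value $\kappa s'/s$. Hoeffding's lemma gives the bound $\exp(\kappa^2z^2s'^2/2)$.

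*Case $s^2\ge\xi$.* Write $Z-\mu=q\cdot(q'-\mathbb Eq')+(q-\mathbb Eq)\cdot\mathbb Eq'$. Apply Hoeffding's lemma to the coordinates of $q'$ and then to those of $q$. Since $\|q\|\le2s$, this gives $\exp(z^2(4s^2+s'^2)/8)$.

This proves (3). Whichever of $s,s'$ is larger, the right side of (3) is at most $\exp(8\eta|z|(r^2+r'^2))$. Finally,

$$\mu-v\cdot v'=\cos\theta\,\big(s(s'-r')+r'(s-r)\big).$$

Two more applications of Hoeffding's lemma give

$$\mathbb Ee^{z(\mu-v\cdot v')}\le\exp\big(z^2(4r^2+r'^2)/8\big)\le\exp\big(\eta|z|(r^2+r'^2)\big).$$

Multiplying the two bounds proves the lemma. □

### 4.2. Encoding a Growing Window

#### 4.2.1. Processing at the Sensor Level

A *pass* reads columns $y_1,\dots,y_w$, one per step, where $w\le\omega$. Let $P_0=1$ if $R<\infty$, and $P_0=0$ if $R=\infty$. Define

$$P_u=P_0+\sum_{h\le u}\|y_h\|^2,\qquad e_u=\lceil\log_4P_u\rceil,\qquad x_u=2^{-e_u}y_u,\qquad a_u=\|x_u\|^2.$$

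While $P_u=0$, we set $e_u=-\infty$ and $x_u=0$, and nothing is sent. An *epoch* is a maximal run of steps with the same $e_u$. In each epoch, $\sum a_u\le1$.

The code of Section 4.1 would describe very large columns more precisely than is needed, so we treat them separately. Let $H=\lfloor\log(L/\xi)\rfloor$, and define *levels* by

$$g_0=H+1,\qquad g_u=\min\{\lfloor\log(1/a_u)\rfloor,\ g_{u-1}+1,\ H+1\}.$$

Step $u$ is *heavy* if $g_u\le H$ and *light* otherwise. If $H<0$, all steps are light. Put $M_u=2^{-g_u}$ at heavy steps, and $M_u=0$ at light steps and for $u=0$. Then

$$a_u<\xi/L\ \text{ at light steps},\qquad \max\{a_u,\xi/L\}\le M_u\le1\ \text{ at heavy steps}. \tag{4}$$

At a heavy step, either $g_u=\lfloor\log(1/a_u)\rfloor$, or step $u-1$ is heavy and $g_u=g_{u-1}+1$. Thus $M_u\le2a_u+M_{u-1}/2$. Summing over an epoch gives $\sum M_u\le2+(1+\sum M_u)/2$, that is,

$$\sum M_u\le5\quad\text{in each epoch}. \tag{5}$$

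At step $u$ the mote acts as follows.

1. If $e_u>e_{u-1}$, it sends a *scale record* containing $\min\{e_u-e_{u-1},J\}$.
2. If the step is light, it encodes $\sqrt k\,x_u$ as in Section 4.1, with fresh randomness. A short record is *suppressed* if the indices $j$ generated in this epoch, including the current one, sum to more than $20k$.
3. If the step is heavy, it sends a *heavy record*. This contains the integer vector $V_u$ obtained by rounding the coordinates of $\eta^{-1}\sqrt{\xi/M_u}\,x_u$ towards zero. It also contains the output of the queue described next.

The level $g_u$ is needed to interpret $V_u$, but it may be too long to send in one slide. Levels therefore go through a first-in first-out queue of bits, which is initially empty.

At a heavy step, the mote forms the codeword consisting of $g_{u-1}+1-g_u$ ones and a zero. It appends this codeword, unless the queue would then be longer than $g_u+1$. In that case it *resets*: it erases the queue and inserts, as the codeword of step $u$, $g_u$ ones and a zero.

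The mote then removes the first $D=4J+2$ bits, or all bits if there are fewer. It pads them with zeros to length $D$ and sends them as five integers below $2^J$. It also sends a flag saying whether it has reset.

#### 4.2.2. Intracluster Processing

After step $n$, the clusterhead estimates

$$G_n=2^{-e_n-e'_n}\sum_{u\le n}y_u\cdot y'_u=\sum_{u\le n}\beta_u\beta'_u\,x_u\cdot x'_u,\qquad\text{where }\beta_u=2^{e_u-e_n}.$$

Note that $|G_n|\le1$. If $P_n=0$ or $P'_n=0$, which the absence of scale records reveals, both $G_n$ and its estimate are taken to be $0$.

Call step $u\le n$ *live* if $e_n-e_u<J$. The scale records determine the live steps and their values $\beta_u$. Define surrogate columns by

$$\tilde x_u=\begin{cases}
x_u & \text{if $u$ is live and light},\\
\eta\sqrt{M_u/\xi}\;V_u & \text{if $u$ is live and heavy, and its codeword has been sent in full},\\
0 & \text{otherwise}.
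\end{cases}$$

They do not depend on any coins, and $\|\tilde x_u\|\le\|x_u\|$.

In the first case the mote has encoded $\sqrt k\,\tilde x_u$. In the other cases the clusterhead knows $\tilde x_u$, by Lemma 2(i) below. It then encodes $\sqrt k\,\tilde x_u$ itself, using the shared randomness of step $u$ and fresh private coins. It treats suppressed records as silence, computes $Z_u$ as in Section 4.1.2, and outputs

$$\widehat G_n=\frac1k\sum_{u\le n}\beta_u\beta'_uZ_u.$$

Only steps that are live for both motes contribute to this sum.

#### 4.2.3. Analysis

We first show that the queue loses or delays only columns of negligible energy.

**Lemma 2.** *Let $u$ be a heavy step.*

*(i) The clusterhead knows $g_u$ once the codeword of step $u$ has been sent in full.*

*(ii) If any part of this codeword is erased by a reset at step $h$, then $M_u\le\eta^{2(h-u)}M_h$.*

*(iii) If any part of it is still queued after step $n$, then $M_u\le\eta^{4(n-u+1)}$.*

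PROOF. Let $Q_u$ be the queue length at a heavy step $u$, just before bits are removed. The reset rule gives $Q_u\le g_u+1$. A reset always leaves a shorter queue than appending would.

(i) We show by induction that $Q_u+g_u\le H+3$ at heavy steps and that the queue is empty at light steps. If the queue is empty before a heavy step $u$, then $Q_u+g_u\le g_{u-1}+2\le H+3$. Otherwise step $u-1$ is heavy, and

$$Q_u+g_u\le Q_{u-1}+g_{u-1}+2-D\le H+3.$$

If a light step follows a heavy step $u$, then $g_u=H$. So $Q_u\le3\le D$, and the queue is emptied.

The clusterhead sees which steps are heavy and which are resets. It therefore knows how many codewords have entered since the last reset, and can distinguish them from padding. A reset codeword gives $g_u$ directly. Any other codeword gives $g_u$ in terms of $g_{u-1}$. Either $g_{u-1}=H+1$, or the codeword of step $u-1$ was sent in full before that of step $u$. This proves (i) by induction.

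(ii) The queue stays nonempty from step $u$ to step $h$. All these steps are therefore heavy, exactly $D$ bits leave at each of the steps $u,\dots,h-1$, and no reset occurs strictly between $u$ and $h$. Appending at step $h$ would have produced the length

$$Q_u+(g_u-g_h)-(D-2)(h-u),$$

and this exceeds $g_h+1$. Since $Q_u\le g_u+1$, we obtain $g_u-g_h>2J(h-u)$, which gives (ii).

(iii) Here $g_u+1\ge Q_u>D(n-u+1)$, so $g_u\ge4J(n-u+1)$. □

**Lemma 3.** *For every $n$, $\Pr[|\widehat G_n-G_n|>58\eta]\le\delta/3$.*

PROOF. The factor $\beta_u$ is constant on each epoch, and it at least halves with each epoch we go back. Together with (5), this gives

$$\sum_{u\le n}\beta_ua_u\le2,\qquad\sum_{u\le n}\beta_u^2M_u\le7. \tag{6}$$

There are four contributions to $\sum\beta_u^2\|x_u-\tilde x_u\|^2$.

- The steps that are not live have $\sum\|y_u\|^2\le4^{e_n-J}$. They contribute at most $\eta^2$.
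- Rounding a heavy column causes squared error at most $\eta^2M_u$. By (6), these errors contribute at most $7\eta^2$.
- Steps with erased codewords contribute at most $\sum_{h\le n}\beta_h^2M_h\sum_{i\ge1}\eta^{2i}\le10\eta^2$. This uses (4), Lemma 2(ii), and $\beta_u\le\beta_h$ for $u<h$.
- Steps with queued codewords contribute at most $\sum_{i\ge1}\eta^{4i}\le\eta^2$, by (4) and Lemma 2(iii).

Hence

$$\sum_{u\le n}\beta_u^2\|x_u-\tilde x_u\|^2\le19\eta^2<(5\eta)^2. \tag{7}$$

The stacked vectors $(\beta_ux_u)_u$ and $(\beta_u\tilde x_u)_u$ have norm at most $1$, and likewise for the second mote. So $\widetilde G_n=\sum\beta_u\beta'_u\,\tilde x_u\cdot\tilde x'_u$ is within $10\eta$ of $G_n$.

Consider first the estimate that would be computed without suppression. The $Z_u$ are then independent. Apply Lemma 1 at step $u$ with $z=\pm\eta\beta_u\beta'_u/4$. By (6),

$$\mathbb E\exp\Big(\pm\frac{\eta k}4(\widehat G_n-\widetilde G_n)\Big)\le\exp\Big(\frac94\eta^2k\sum_u\beta_u\beta'_u(a_u+a'_u)\Big)\le e^{9L}.$$

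Markov's inequality gives $\Pr[|\widehat G_n-\widetilde G_n|>48\eta]\le2e^{-3L}=2\delta^3$.

It remains to bound the probability of suppression. Let $j_u$ be the index generated at step $u$, with $j_u=0$ if the mote generates no short record. Given $s<1$, we have $\Pr[j_u=i]\le3s^24^{-i}$ for $i\ge1$. As $s^2\le4ka_u$, it follows that $\mathbb E2^{j_u}\le1+12ka_u$. So the indices in one epoch sum to more than $20k$ with probability at most $e^{12k}2^{-20k}\le e^{-k}$.

The live steps of each mote lie in at most $J$ epochs. Since $e^{-k}=\delta^{4^J}$ and $\delta\le1/3$, the total failure probability is at most

$$2\delta^3+2J\delta^{4^J}\le\Big(\frac29+\frac2{27}\Big)\delta<\frac\delta3.\qquad\square$$

**Lemma 4.** *For every outcome of the coins, a pass sends weight $O(\xi/\eta^2)$ per step and $O(k)$ per epoch.*

PROOF. A scale record has weight $O(J)$, and there is at most one per epoch.

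A short record has weight $O(J)$. Suppression limits the total weight of short records to $O(k)$ per epoch.

A long record has weight $O(ka_u)$. This is $O(\xi/\eta^2)$ by (4), and it sums to $O(k)$ over an epoch.

A heavy record has weight $O(\xi/\eta)$, because $\|V_u\|_1\le\sqrt\xi\,\|V_u\|\le\xi/\eta$. By (4) and (5), an epoch has at most $5L/\xi$ heavy steps. □

### 4.3. The Sliding-Window Multidimensional (SWO-MuO) Mode

#### 4.3.1. Processing at the Sensor Level

Cut the stream into blocks of $w=\lceil\omega/2\rceil$ columns. While a block arrives, the mote runs two passes, each advancing one step per slide. The *forward pass* reads the arriving block. The *backward pass* reads the previous block in reverse order. This schedule is a variant of the forward/backward method of Cormode and Yi [10].

For $t\ge\omega$, the window splits into three parts:

1. a proper suffix of a block, possibly empty;
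2. a whole block, or nothing;
3. a nonempty prefix of the current block.

Parts 2 and 3 are initial segments of forward passes. Part 1, of length $n\le w-1$, is an initial segment of a backward pass. Its block ended at slide $t-\omega+n$, so the pass completed step $n$ at slide $t-\omega+2n\le t$. Thus all three parts have been encoded by slide $t$.

Let $P^{(p)}_t$ be $P_0$ plus the energy of part $p$, and let $e^{(p)}_t=\lceil\log_4P^{(p)}_t\rceil$. The *share* of part $p$ is

$$f^{(p)}_t=\frac{2^{e^{(p)}_t}}{\sqrt{\max\{E_t,P_0\}}},$$

with $0/0=0$. Since $4^{e^{(p)}_t}\le4(P_0+E_t)$, shares lie in $[0,3]$.

The clusterhead holds a copy $\bar f^{(p)}$ of each share, initially $0$. Whenever $|\bar f^{(p)}-f^{(p)}_t|>2\eta$, the mote sends a *share record* containing $\lfloor f^{(p)}_t/\eta\rfloor$. The copy then becomes $\eta$ times this integer.

#### 4.3.2. Intra- & Intercluster Processing

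Let $G^{(p)}$ and $\widehat G^{(p)}$ be the quantities of Section 4.2.2 for part $p$, and let both be $0$ for an empty part. For nonzero windows $\max\{E_t,P_0\}=E_t$, so

$$\cos_t=\sum_{p=1}^3f^{(p)}_tf'^{(p)}_tG^{(p)}.$$

The clusterhead outputs

$$\widehat{\cos}_t=\sum_{p=1}^3\bar f^{(p)}\bar f'^{(p)}\widehat G^{(p)}. \tag{8}$$

All motes run the same encoder, so one message stream per mote serves all pairs. A clusterhead can relay that stream to another cluster, slide by slide, at the same cost. Forwarding old messages would also require their slide numbers, which our bounds do not count.

#### 4.3.3. Analysis

**Theorem 3.** *Let $\xi,\omega\ge1$, $0<\epsilon\le1$, $0\le\delta\le1/3$ and $2\le R\le\infty$. There is a one-way protocol that is $(\epsilon,\delta)$-accurate for range $R$ and has the following property. On every stream of range $R$, for every outcome of the coins and every $T\ge1$, a mote sends $O(F(T))$ bits in any $T$ consecutive slides. For $\delta=0$ the protocol is deterministic.*

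PROOF. *Accuracy.* By Lemma 3, with probability at least $1-\delta$ all three estimates $\widehat G^{(p)}$ have error at most $58\eta$. Shares and their copies lie in $[0,3]$ and differ by at most $2\eta$, and $|G^{(p)}|\le1$. So the error of (8) is at most $3(9\cdot58+12)\eta=1602\eta\le\epsilon$.

*Weight of the passes.* Fix $T$ consecutive slides. They contain at most $2T$ steps, which belong to $O(\lceil T/\omega\rceil)$ passes. If $R<\infty$, every block lies in a window, so $1\le P_u\le1+R$ and a pass has $O(\log R)$ epochs. In all cases, then, the slides meet $O(m_T)$ epochs. By Lemma 4, the passes send weight $O(\eta^{-2}\min\{\xi T,m_TL\})$.

*Weight of the shares.* A share record has weight $O(1/\eta)$, and there are at most $3T$ of them. For $R<\infty$ we need a second bound on their number.

On our interval, each $P^{(p)}_t$ stays in $[1,1+R]$ and has $O(\lceil T/\omega\rceil)$ monotone pieces. Hence $\ln P^{(p)}_t$ and $e^{(p)}_t$ have total variation $O(\lceil T/\omega\rceil\log R)$. This bound passes in turn to three further quantities:

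- to $\ln(E_t+3)$, because $E_t+3=\sum_pP^{(p)}_t$;
- to $\ln\max\{E_t,1\}$, which is a $4$-Lipschitz function of $\ln(E_t+3)$;
- to $f^{(p)}_t$, which changes by at most $3$ times the change in its logarithm.

A share moves by more than $\eta$ between two of its records. So there are $O(\eta^{-1}\lceil T/\omega\rceil\log R)$ share records. Combining the two bounds, their total weight is $O(m_T/\eta^2)$ for every $R$.

*Bits.* Since $m_T\le\min\{\xi T,m_TL\}$, the mote sends at most $N=O(\xi T)$ integers, of total weight

$$W=O(\epsilon^{-2}\min\{\xi T,m_TL\}).$$

By concavity of the logarithm, they occupy $O(N\log(1+W/N))=O(F(T))$ bits.

*The case $\delta=0$.* Run the protocol with $L$ replaced by $\xi\omega/\eta^2$, and omit all short and long records. The clusterhead sets $\tilde x_u=0$ at light steps. By (4), this adds at most $\eta^2$ to the sum in (7), which stays below $(5\eta)^2$. The clusterhead now knows every surrogate and uses $\widetilde G_n$ itself as the estimate. The weight per slide is $O(\xi/\eta^2)$, which gives $O(\xi\log(1+\epsilon^{-2}))$ bits per slide. □

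**Corollary 1.** *Fix a slide $t\ge\omega$ and $K$ motes with streams of range $R$ and nonzero windows. Under the protocol of Theorem 3, a test $\widehat{\cos}_t>\Phi$ is correct with probability at least $1-\delta$ whenever $|\cos_t-\Phi|>\epsilon$. With probability at least $1-\binom K2\delta$, every outlier at threshold $\Phi-\epsilon$ is reported, and every reported mote is an outlier at threshold $\Phi+\epsilon$.*

PROOF. Suppose that an estimate has error at most $\epsilon$. Then $\cos_t>\Phi+\epsilon$ implies $\widehat{\cos}_t>\Phi$, which in turn implies $\cos_t>\Phi-\epsilon$. This proves the first claim, and a union bound over pairs proves the second. □

**Bandwidth vs Accuracy Trade off.** The largest message has

$$O\big(\xi\log(1+\epsilon^{-2}\min\{1,L/\xi\})\big)$$

bits, whatever $\omega$ and $R$ are. This already improves Theorem 2 on arbitrary real streams. For finite $R$, any $\omega$ consecutive slides cost $O(\epsilon^{-2}L\log R)$ bits in total. For example, readings that are $B$-bit integers have range $R=\xi\omega4^B$. The average cost per slide is then $O(\epsilon^{-2}L(B+\log(\xi\omega))/\omega)$, which tends to zero as the window grows.

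### 4.4. A Matching Lower Bound

#### 4.4.1. Analysis of a Single Comparison

We use a randomized Blaschke–Santaló inequality of Cordero-Erausquin, Fradelizi, Paouris and Pivovarov.

**Theorem 4** ([11]). *Let $X$ be uniform on a set $A\subset\mathbb R^d$ of finite positive volume. Let $X^*$ be uniform on the centred ball of the same volume. For every centred ball $\mathcal K$, every $a>0$ and every integer $N\ge1$,*

$$\int_{\mathcal K}\Pr[|X\cdot y|\le a]^N\,dy\le\int_{\mathcal K}\Pr[|X^*\cdot y|\le a]^N\,dy.$$

Up to scaling and Fubini's theorem, this is [11, Theorem 1.2] for the $\ell_1^N$ ball and Lebesgue measure restricted to a Euclidean ball.

Let $\mathcal B$ be the unit ball of $\mathbb R^d$, and let $\nu$ be the uniform probability measure on it. The next lemma says that the inner product is not nearly constant on any large product set.

**Lemma 5.** *Let $0<\delta\le2^{-20}$, and suppose that $\rho=40\epsilon\sqrt{\max\{1,d/L\}}$ is at most $2^{-20}$. Let $X,Y$ be independent and uniform on sets $A,A'\subset\mathcal B$ of positive measure. If some number $\phi$ satisfies $\Pr[|X\cdot Y-\phi|>4\epsilon]\le2\delta$, then $\nu(A)\nu(A')\le\rho^{d/2}$.*

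PROOF. We first need an anti-concentration bound. A point $W$ with law $\nu$ can be written as $\|W\|\gamma/\|\gamma\|$, where $\gamma$ is a standard Gaussian vector independent of $\|W\|$. The events

$$\|W\|\ge\tfrac12,\qquad\sum_{i\ge2}\gamma_i^2\le2d,\qquad\gamma_1^2\ge L/2$$

are independent. The first two have probability at least $1/2$ each. The third has probability at least $\frac12\Pr[\chi_2^2\ge L]=\frac12\sqrt\delta$. Together they imply $W_1^2\ge L/(4L+16d)\ge(8\epsilon/\rho)^2$. Therefore

$$\Pr[|W_1|\ge8\epsilon/\rho]\ge p_0:=\sqrt\delta/8. \tag{9}$$

Write $\nu(A)=\alpha^d$, put $N=\lceil d\ln(2/\rho)/p_0\rceil$, and define

$$\mathcal I=\frac1{\operatorname{vol}\mathcal B}\int_{2\mathcal B}\Pr[|X\cdot y|\le8\epsilon]^N\,dy.$$

By Markov's inequality, the points $y\in A'$ with $\Pr[|X\cdot y-\phi|>4\epsilon]\le4\delta$ make up at least half of $A'$. Fix one such point $y_0$. For any other such point $y$, we have $y-y_0\in2\mathcal B$ and $\Pr[|X\cdot(y-y_0)|>8\epsilon]\le8\delta$. Hence

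$$\mathcal I\ge\tfrac12\nu(A')(1-8\delta)^N.$$

In the other direction, $X^*$ has the law of $\alpha W$. By (9), $\Pr[|X^*\cdot y|\le8\epsilon]\le1-p_0$ whenever $\|y\|>\rho/\alpha$. Theorem 4 gives

$$\mathcal I\le(\rho/\alpha)^d+2^de^{-p_0N}\le2(\rho/\alpha)^d.$$

Since $N\le2d\ln(2/\rho)/p_0$ and $32\delta/p_0\le1/4$, we have $(1-8\delta)^{-N}\le e^{16\delta N}\le(2/\rho)^{d/4}$. Thus

$$\nu(A)\nu(A')\le4\rho^d(2/\rho)^{d/4}\le\rho^{d/2}.\qquad\square$$

#### 4.4.2. Analysis of the Stream

**Theorem 5.** *Let $\xi\ge1$, $\omega\ge3$, $0<\epsilon\le2^{-26}$, $0\le\delta\le1/3$ and $2\le R\le\infty$. Consider a two-way protocol that is $(\epsilon,\delta)$-accurate for range $R$. For every $T\ge1$, there are two streams of range $R$ and $T$ consecutive slides in which the expected communication is $\Omega(F(T))$ bits.*

PROOF. We may assume that $0<\delta\le2^{-20}$. If $\delta$ is larger, run a constant number of independent copies of the protocol and take the median. This multiplies the cost by a constant and does not decrease $F(T)$. If $\delta=0$, replace it by a small positive value with $L\ge\xi T$, which leaves $F(T)$ unchanged.

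*Parameters.* Put

$$T_0=\min\{T,\omega-2\},\qquad\mu=\min\Big\{\Big\lceil\frac{T_0}2\Big\rceil,\Big\lfloor\frac{1+\log R}2\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\frac{T_0+1}\mu\Big\rfloor-1.$$

Then $\mu,\ell\ge1$, $\mu(\ell+1)-1\le T_0$ and $\mu\ell\ge T_0/3$. Let

$$d=\min\{\xi\ell,\ \lfloor2^{-52}L/\epsilon^2\rfloor\}\ge1.$$

For this $d$, the number $\rho$ of Lemma 5 is at most $40\cdot2^{-26}<2^{-20}$.

*The streams.* Fix a unit column $c^\star$. The first mote reads $c^\star$ at all slides $t\equiv-1\pmod\omega$, and the second at all slides $t\equiv0\pmod\omega$. We call these columns anchors. All other columns are zero, except during

$$n_b=1+\lfloor(T-T_0)/(2\omega)\rfloor$$

*bursts*. Burst $h$ starts at slide $2h\omega+1$. It consists of $\mu$ *stages*, with one *balancing slide* between consecutive stages.

A stage occupies $\lceil d/\xi\rceil\le\min\{\ell,d\}$ slides. Let $E,E'$ be the window energies before it. Draw fresh independent $X,Y$ with law $\nu$. In $d$ fixed entries of the stage, the two motes read

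$$\frac{\sqrt E\,X}{\sqrt{4-\|X\|^2}}\qquad\text{and}\qquad\frac{\sqrt{E'}\,Y}{\sqrt{4-\|Y\|^2}}.$$

Their other entries in the stage are zero. At a balancing slide, if the current energies are $E,E'$ and the current similarity is $\chi$, the motes read $\sqrt E\,c^\star$ and $-\chi\sqrt{E'}\,c^\star$.

A burst lasts at most $T_0\le\omega-2$ slides. No window meets two bursts, and no nonzero column expires during a burst. All bursts lie within the slides $2\omega+1,\dots,2\omega+T$.

A stage multiplies each energy by at most $4/3$, and a balancing slide by at most $2$. Every window contains exactly one anchor. Its energy therefore lies between $1$ and

$$\tfrac43\big(\tfrac83\big)^{\mu-1}\le2^{2\mu-1}\le R.$$

So both streams have range $R$.

The two windows are orthogonal before each stage. Before the first stage this holds because the anchors occupy different slides. Before later stages it is ensured by the balancing slide. After a stage, the new entries of the normalized windows are $X/2$ and $Y/2$. Hence the similarity at the end of the stage is exactly $X\cdot Y/4$.

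*Cost of one stage.* Condition on all columns before the stage. Once the coins are also fixed, the transcripts of the stage partition $\mathcal B\times\mathcal B$ into product sets, and the final estimate is constant on each of them. Call such a set *good* if the estimate has error above $\epsilon$ on at most a $2\delta$ fraction of it.

By Markov's inequality, $(X,Y)$ falls in a good set with probability at least $1/2$, over the inputs and the coins. By Lemma 5, each good set has measure at most $\rho^{d/2}$.

We now count transcripts, allowing for information carried by silence. A slide with $i$ bits has at most $i+1$ rounds, and a string of length $i$ has a prefix-free description of length $2i+1$. The stage has at most $d$ slides. So at most $2^{5b+3d}$ transcripts cost $b$ bits or fewer.

Take $b=\frac d{20}\log(1/\rho)$. For all values of the coins, the good sets that cost at most $b$ bits have total measure at most

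$$2^{5b+3d}\rho^{d/2}=2^{3d}\rho^{d/4}\le\tfrac14.$$

The stage therefore costs more than $b$ bits with probability at least $1/4$. Its expected cost is at least $\frac d{80}\log(1/\rho)$.

This is $\Omega(\Psi(\ell,1))$. Indeed, if $d=\xi\ell$, then

$$\Psi(\ell,1)=d\log(1+1600/\rho^2)\le3d\log(1/\rho).$$

Otherwise $d=\Omega(L/\epsilon^2)$, while $\Psi(\ell,1)\le L/(\epsilon^2\ln2)$.

*Total cost.* There are $n_b\mu$ stages, so the expected cost is $\Omega(\Psi(n_b\mu\ell,\,n_b\mu))$. We have

$$n_b\ge\frac{\lceil T/\omega\rceil}3,\qquad T_0\ge\frac{\min\{T,\omega\}}3,\qquad\mu\ge\frac{\min\{T_0,\log R\}}4.$$

Hence $n_b\mu\ell=\Omega(T)$ and $n_b\mu=\Omega(m_T)$, and the expected cost is $\Omega(F(T))$. By averaging, some fixed pair of streams has expected cost $\Omega(F(T))$. □

### 4.5. The Sliding-Window Unidimensional (SWO-UnO) Mode

In this mode of [1], the window holds $\omega$ values of one attribute and advances by batches of $\lambda$ values, where $\lambda$ divides $\omega$.

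**Corollary 2.** *Theorems 3 and 5 hold for SWO-UnO with $(\xi,\omega)$ replaced by $(\lambda,\omega/\lambda)$, both in their hypotheses and in their conclusions.*

PROOF. Regard each batch as a column, as in [1, Section 4.3]. This identifies the two problems and preserves energies and similarities. □

## 5. Related Work

*Static codes.* Alon and Klartag [5] determined the number of bits needed to store the approximate inner products of a point set. The form of $F(1)$ is that of their bound per point, with $L$ in place of the logarithm of the number of points. The third case of (2) is their randomized rounding. Later quantizers and one-bit estimators [12, 13, 14] also encode vectors that are given in full. In our setting, each column must be handled before the energies of later windows are known.

*Sampling and quantization.* Our short records build on the coordinated threshold sampling of Daliri et al. [8], which stores an index and a value for each sample. Comparing a squared norm with a shared random threshold also underlies precision sampling [15], and normalizing by a running total is familiar from online row sampling [16]. The level recursion is an adaptive step size in the tradition of Jayant [9]; see [17] for recent work on causal quantization. The queue with resets is what lets us bound every single message independently of $\omega$ and $R$.

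*Distributed streams.* Chan et al. [18] and Cormode and Yi [10] obtained optimal or near-optimal communication per window for counts, frequent items and quantiles. Sketch-based methods track inner products over distributed streams [19] and over sliding windows [20]. Woodruff, Xie and Zhou [21] give bounds for distributed norm tracking that are tight up to polylogarithmic factors. Sliding-window matrix multiplication [22] also depends on a norm range, but it measures memory at one site that sees both streams. We know of no earlier bound for sliding-window cosine similarity that is tight up to a constant factor in all of $\xi,\omega,R,\epsilon,\delta$ and $T$.

*Lower bounds.* Ruling out large product sets on which the answer is nearly constant is the method used for gap Hamming distance by Chakrabarti and Regev [23]. In high dimension, the dependence $\epsilon^{-2}\log(1/\delta)$ for a single comparison appears in the one-way bounds of Jayram and Woodruff [24]. The correlation bounds of Hadar et al. [25] allow interaction. Theorem 5 needs two-way bounds in every dimension, including the high-precision regime, and Lemma 5 derives them from [11].

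## 6. Conclusions

In the model of Section 2, for $\omega\ge3$ and sufficiently small $\epsilon$, estimating cosine similarity over a sliding window costs $\Theta(F(T))$ bits per $T$ slides in the worst case. One protocol attains this for all $T$. Peak and average bandwidth can therefore be optimized together, and feedback from the clusterhead saves at most a constant factor for a pair of motes.

The constants are large and we have not optimized them. We report no experiments and claim no gain over [1] at the small parameter values tested there. The lower bound concerns estimation of the similarity, and it does not cover testing a single fixed threshold. Lossy links and streams that adapt to the protocol's coins are outside our model.

## References

[1] N. Giatrakos, A. Deligiannakis, M. Garofalakis, Y. Kotidis, Omnibus outlier detection in sensor networks using windowed locality sensitive hashing, Future Generation Computer Systems 110 (2020).

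[2] N. Giatrakos, Y. Kotidis, A. Deligiannakis, V. Vassalos, Y. Theodoridis, TACO: tunable approximate computation of outliers in wireless sensor networks, in: SIGMOD, 2010.

[3] M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, Journal of the ACM 42 (1995).

[4] M. S. Charikar, Similarity estimation techniques from rounding algorithms, in: STOC, 2002.

[5] N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, in: FOCS, 2017. arXiv:1610.00239.

[6] A. Grothendieck, Résumé de la théorie métrique des produits tensoriels topologiques, Boletim da Sociedade de Matemática de São Paulo 8 (1953).

[7] P. Kar, H. Karnick, Random feature maps for dot product kernels, in: AISTATS, 2012.

[8] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang, Sampling methods for inner product sketching, arXiv:2309.16157.

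[9] N. S. Jayant, Adaptive quantization with a one-word memory, Bell System Technical Journal 52 (1973).

[10] G. Cormode, K. Yi, Tracking distributed aggregates over time-based sliding windows, in: SSDBM, 2012.

[11] D. Cordero-Erausquin, M. Fradelizi, G. Paouris, P. Pivovarov, Volume of the polar of random sets and shadow systems, Mathematische Annalen 362 (2015). arXiv:1311.3690.

[12] J. Gao, C. Long, RaBitQ: quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search, in: SIGMOD, 2024.

[13] A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni, TurboQuant: online vector quantization with near-optimal distortion rate, arXiv:2504.19874.

[14] A. J. Smola, One-bit estimators via the balanced fast Johnson–Lindenstrauss transform, arXiv:2611.35730.

[15] A. Andoni, R. Krauthgamer, K. Onak, Streaming algorithms via precision sampling, in: FOCS, 2011.

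[16] M. B. Cohen, C. Musco, J. Pachocki, Online row sampling, in: APPROX/RANDOM, 2016.

[17] R. Cont, M. Heidari, Deterministic causal quantization with bounded error: adaptive reconstruction and entropy bounds, arXiv:2610.35933.

[18] H.-L. Chan, T.-W. Lam, L.-K. Lee, H.-F. Ting, Continuous monitoring of distributed data streams over a time-based sliding window, in: STACS, 2010.

[19] G. Cormode, M. Garofalakis, Sketching streams through the net: distributed approximate query tracking, in: VLDB, 2005.

[20] O. Papapetrou, M. Garofalakis, A. Deligiannakis, Sketching distributed sliding-window data streams, The VLDB Journal 24 (2015).

[21] D. P. Woodruff, S. Xie, S. Zhou, Tight bounds for distributed norm estimation, arXiv:2612.02270.

[22] Z. Yao, M. Chen, C. Chen, Optimal approximate matrix multiplication over sliding windows, arXiv:2502.18830.

[23] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of gap-Hamming-distance, in: STOC, 2011.

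[24] T. S. Jayram, D. P. Woodruff, Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with sub-constant error, in: SODA, 2011.

[25] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, in: STOC, 2019. arXiv:1901.09100.
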